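# The best constraint decompositions for some domain decomposition and multigrid methods for obstacle problems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The constraint decomposition algorithms of Tai [10, 11] extend domain decomposition (DD) and multigrid (MG) methods to variational inequalities. The constraint set is written as a sum of smaller sets, and each iteration begins by distributing the current iterate among them with some operators $R_i$. There is much freedom in these operators. In [11] they are built from a smooth partition of unity and a nonlinear interpolation, and the resulting bounds are compared in order of magnitude with those for linear equations. We ask which operators are the best ones, and what the obstacle costs when they are used.

For DD methods without a coarse mesh, and for stiffness matrices which are irreducible symmetric M-matrices, the question has an exact answer. Let $m$ be the number of colors, $\alpha$ the relaxation parameter, and $q$ the energy reduction factor of the same algorithm without an obstacle. We show that the smallest worst case factor for the obstacle problem is
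$$\max\{q,\ 1-\alpha\}.$$
This always holds for the parallel algorithm. It holds for the sequential algorithm if $\alpha\le 1/m$ or $q\ge 1-1/m$, and an example shows that some such restriction is needed. So, unless the linear method is already very fast, the obstacle costs nothing, whatever the coefficients and the subdomains are.

The optimal operators come from the slowest mode of the linear method. When $q\ge1-\alpha/m$, it is enough to share each nodal value equally among the subdomains containing the node. We also show that the best Lipschitz constant of the operators equals the stability constant of the linear theory. This property characterizes M-matrices up to changes of sign. For the sequential MG method on a three-dimensional cube the obstacle does have a cost, and the best operators give a factor whose distance from one is of order $h^{2/3}$.

The energy estimates in [1, 2, 8, 10, 11] are upper bounds containing constants which are not sharp. For M-matrices, Schwarz methods have been analysed through the maximum principle, see [3, 6] for equations and [17] for obstacle problems. We use the nonnegativity of the iteration matrices from this theory, whose estimates concern maximum norms rather than the energy. Equality of constrained and unconstrained factors is known for the proximal gradient method [13].

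The closest work is that of Park [9], who gives a variational formula for the factor of sequential methods. He shows that the linear factor remains an upper bound for non-overlapping blocks, and that this can fail for overlapping subspaces. He also shows that in three dimensions the distance of the factor from one is of order $h$ for Tai's MG decomposition, and of order $h^{2/3}$ for monotone MG. Finally, our partition of unity is related to the energy minimizing bases of [14, 16], with the constant function replaced by the slowest mode.

**2. The algorithms and their exact rate.** Let $V$ be the space of real functions on a finite set $\mathcal N$ of nodes. Finite element functions are identified with their nodal values. Products and inequalities are taken node by node, and a function which appears in a product of matrices stands for a diagonal matrix. Let $A$ be symmetric and positive definite, and put $a(v,w)=v^TAw$ and $\|v\|^2=a(v,v)$. After shifting the obstacle to zero, the problem is
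$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12\|v\|^2-f(v),\qquad K=\{v\in V\mid v\ge0\},\tag{2.1}$$
with $f$ a linear functional. Its solution is denoted by $u^*$.

Let $V=\sum_{i=1}^mV_i$ and $K_i=K\cap V_i$. A *decomposition* is a family $R$ of maps $R_i:K\to K_i$, linear or not, with $\sum_iR_iu=u$. Note that $0\le R_iu\le u$. In terms of the corrections, the algorithms of [11] compute a new iterate $w$ from $u\in K$ as follows.

**Algorithm 1** *Let $0<\alpha\le1/m$. For all $i$ in parallel, let $e_i$ minimize $F(u+v)$ over $v\in V_i$ with $R_iu+v\in K_i$. Put $w=u+\alpha\sum_ie_i$.*

**Algorithm 2** *Let $0<\alpha\le1$. For $i=1,\dots,m$ in turn, let $e_i$ minimize $F(u+\alpha\sum_{j<i}e_j+v)$ over $v\in V_i$ with $R_iu+v\in K_i$. Put $w=u+\alpha\sum_ie_i$.*

We measure a decomposition by
$$Q(R)=\sup_{f}\ \sup_{u\in K,\ u\ne u^*}\frac{F(w)-F(u^*)}{F(u)-F(u^*)}.$$
The known estimate uses constants $C_1$ and $C_2$ such that
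$$\sum_i\|R_iu-R_iv\|^2\le C_1^2\|u-v\|^2,\qquad u,v\in K,\tag{2.2}$$
and $\sum_{i,j}|a(v_i,v_j')|\le C_2(\sum_i\|v_i\|^2)^{1/2}(\sum_j\|v_j'\|^2)^{1/2}$ for all $v_i,v_i'\in V_i$. By [11, Theorem 2.1], proved in [10],
$$Q(R)\le1-\frac{\alpha}{(\sqrt{1+C^*}+\sqrt{C^*})^2},\qquad C^*=2C_2+C_1^2C_2^2.\tag{2.3}$$

Let $P_i$ be the $a$-orthogonal projection onto $V_i$, let $T=\sum_iP_i$, and let $\lambda>0$ be the smallest eigenvalue of $T$. Without constraints, the error operators of the two algorithms are
$$E=I-\alpha T\qquad\text{and}\qquad E=(I-\alpha P_m)\cdots(I-\alpha P_1).$$
In both cases the energy reduction factor of the linear method is $q=\|E\|^2<1$.

In the rest of this section we make two assumptions.

- **(A1)** $A$ is irreducible, and $A_{xy}\le0$ for $x\ne y$.
- **(A2)** $V_i$ consists of all functions vanishing outside a set $\mathcal N_i$, and these sets cover $\mathcal N$.

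A partition of unity is a family $\theta_i\in V_i$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$.

**Theorem 2.1** *Assume (A1) and (A2), and consider Algorithm 1 or Algorithm 2.*

*a) Every decomposition satisfies $Q(R)\ge\max\{q,1-\alpha\}$.*

*b) There is a partition of unity $\theta_i^*$, given by (2.7) for Algorithm 1 and by (2.9) for Algorithm 2, with the following property. If*
$$0<t\le t^*:=\min\Big\{1,\ \frac1{m\alpha},\ \frac{1-q}\alpha\Big\}\quad\text{and}\quad R_iu\ge t\,\theta_i^*u\quad\text{for all }u\in K\text{ and all }i,\tag{2.4}$$
*then $Q(R)\le1-\alpha t$. In particular, $R_iu=\theta_i^*u$ gives $Q(R)\le\max\{q,\,1-\alpha,\,1-1/m\}$.*

*Consequently,*
$$\min_RQ(R)=\max\{q,\ 1-\alpha\}\tag{2.5}$$
*for Algorithm 1, and also for Algorithm 2 if $\alpha\le1/m$ or $q\ge1-1/m$.*

We need two facts from [4]. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is strictly positive in the irreducible case. A nonnegative matrix has a nonnegative eigenvector belonging to its spectral radius. The next two lemmas are also classical, cf. [3, 4, 6].

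**Lemma 2.1** *Let $Z$ be symmetric with nonpositive off-diagonal entries. If $Z\rho\ge0$ for some strictly positive $\rho$, then $Z$ is positive semidefinite.*

*Proof.* With the second sum running over unordered pairs of distinct nodes,
$$v^TZv=\sum_x\frac{(Z\rho)(x)}{\rho(x)}v(x)^2-\sum_{\{x,y\}}Z_{xy}\rho(x)\rho(y)\Big(\frac{v(x)}{\rho(x)}-\frac{v(y)}{\rho(y)}\Big)^2\ge0.\qquad\square$$

**Lemma 2.2** *The matrix $I-P_i$ is nonnegative, and $A(I-P_i)$ is symmetric with nonpositive off-diagonal entries. If $Av\ge0$, then $P_iv\ge0$ and $A(I-\alpha P_i)v\ge0$. Moreover,*
$$\theta AP_iv=\theta Av\qquad\text{for all }\theta\in V_i,\ v\in V.\tag{2.6}$$

*Proof.* Use the block index 1 for $\mathcal N_i$ and 2 for its complement. Then
$$I-P_i=\begin{pmatrix}0&-A_{11}^{-1}A_{12}\\0&I\end{pmatrix},\qquad A(I-P_i)=\begin{pmatrix}0&0\\0&A_{22}-A_{21}A_{11}^{-1}A_{12}\end{pmatrix}.$$
As $A_{11}^{-1}\ge0$ and $A_{12}\le0$, this gives the first assertion and (2.6). The rest follows from $(P_iv)_1=A_{11}^{-1}(Av)_1$ and $A(I-\alpha P_i)v=(I-\alpha P_i)^TAv$. $\square$

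We now construct $\theta_i^*$. Put $B=mI-T$ for Algorithm 1. Put $B=E^*E$ for Algorithm 2, where $E^*=(I-\alpha P_1)\cdots(I-\alpha P_m)$. By Lemma 2.2, $B$ is a nonnegative matrix. It is self-adjoint and positive semidefinite with respect to $a$. Hence $B^T=ABA^{-1}$, and the spectral radius is $m-\lambda$, respectively $q$. Applying $A^{-1}$ to a corresponding nonnegative eigenvector of $B^T$, we get a function $\rho$ with
$$\rho>0,\qquad A\rho\ge0,\qquad T\rho=\lambda\rho\quad\text{respectively}\quad E^*E\rho=q\rho.$$
We call $\rho$ the slowest mode. In both cases $\|E\rho\|^2=q\|\rho\|^2$.

For Algorithm 1, define
$$\theta_i^*=\frac{P_i\rho}{\lambda\rho}.\tag{2.7}$$
This is a partition of unity by Lemma 2.2. By (2.6), the matrix $W=\sum_i\theta_i^*A\theta_i^*$ satisfies
$$W\rho=\lambda^{-1}A\rho,\qquad W_{xy}=A_{xy}\sum_i\theta_i^*(x)\theta_i^*(y).\tag{2.8}$$

For Algorithm 2, we make a forward and a backward linear sweep:
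$$\rho_0=\rho,\quad\rho_i=(I-\alpha P_i)\rho_{i-1},\qquad\eta_m=\rho_m,\quad\eta_{i-1}=(I-\alpha P_i)\eta_i.$$
Then $\eta_0=q\rho$, and Lemma 2.2 gives $A\rho_i\ge0$ and $A\eta_i\ge0$. Define
$$\theta_i^*=\frac\alpha{1-q}\,\frac{P_i(\rho_{i-1}+\eta_i)}{\rho}\ \ge0.\tag{2.9}$$
Since $\alpha P_i(\rho_{i-1}+\eta_i)=(\rho_{i-1}-\eta_{i-1})-(\rho_i-\eta_i)$, we have
$$\sum_{i>j}\theta_i^*\rho=\frac{\rho_j-\eta_j}{1-q},\qquad j=0,\dots,m.\tag{2.10}$$
The case $j=0$ shows that (2.9) is a partition of unity.

*Proof of Theorem 2.1.* a) Take $f=a(\rho,\cdot)$ and $u=0$, so that $u^*=\rho$. The unconstrained corrections are $P_i\rho$ for Algorithm 1 and $P_i\rho_{i-1}$ for Algorithm 2. They are nonnegative, so they are also the constrained corrections. Thus $u^*-w=E\rho$, and the quotient of the energy errors equals $q$.

Next take $f(v)=-k\sum_xv(x)$ with $k>0$, so that $u^*=0$, and fix $u\in K$, $u\ne0$. From $e_i\ge-R_iu$ we get $w\ge(1-\alpha)u$. Hence $F(w)\ge k(1-\alpha)\sum_xu(x)$. Dividing by $F(u)$ and letting $k\to\infty$ gives $Q(R)\ge1-\alpha$.

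b) Put $\xi=u^*-u$, $z_i=\theta_i^*\xi$ and $e=\sum_ie_i$. Let $y_i=e_i$ for Algorithm 1, and $y_i=e_i+\alpha\sum_{j<i}e_j$ for Algorithm 2. By (2.4), $R_iu+tz_i\ge t\theta_i^*u^*\ge0$. So $tz_i$ is admissible in the $i$th subproblem, and
$$\langle F'(u),tz_i-e_i\rangle+a(y_i,tz_i-e_i)\ge0.$$
We sum over $i$ and use $F(w)-F(u)=\alpha\langle F'(u),e\rangle+\frac{\alpha^2}2\|e\|^2$. This gives
$$F(w)-F(u)\le\alpha t\langle F'(u),\xi\rangle+\alpha\Psi,\qquad\Psi=\sum_ia(y_i,tz_i-e_i)+\frac\alpha2\|e\|^2.\tag{2.11}$$
For each algorithm we shall find a symmetric matrix $M$ such that
$$\Psi\le\frac{t^2}2\xi^TM\xi,\qquad M\rho=\frac\alpha{1-q}A\rho,\qquad M_{xy}\ge\max\{1,m\alpha\}A_{xy}\quad(x\ne y).\tag{2.12}$$
Suppose this is done. As $t\le t^*$, the matrix $A-tM$ has nonpositive off-diagonal entries and $(A-tM)\rho\ge0$. Lemma 2.1 gives $\Psi\le\frac t2\|\xi\|^2$. Then (2.11) becomes
$$F(w)-F(u)\le\alpha t\big(\langle F'(u),\xi\rangle+\tfrac12\|\xi\|^2\big)=\alpha t\,\big(F(u^*)-F(u)\big),$$
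which is the assertion. It remains to prove (2.12).

*Algorithm 1.* Give $V_1\times\dots\times V_m$ the product inner product induced by $a$, and let $S$ be the summation map into $V$. Then $SS^*=T\le mI$. The operator $D=I-\frac\alpha2S^*S$ is therefore positive definite, and $D^{-1}=I+\alpha S^*(I+E)^{-1}S$. With $\mathbf e=(e_i)$ and $\mathbf z=(z_i)$,
$$\Psi=t(\mathbf e,\mathbf z)-(D\mathbf e,\mathbf e)\le\frac{t^2}4(D^{-1}\mathbf z,\mathbf z)=\frac{t^2}4\Big(\xi^TW\xi+\alpha\,a\big((I+E)^{-1}\xi,\xi\big)\Big).$$
The spectrum of $E$ lies in $[0,\sigma]$, where $\sigma=1-\alpha\lambda=\sqrt q$. On this interval, convexity gives $(1+s)^{-1}\le1-s/(1+\sigma)$. So the first relation of (2.12) holds with
$$2M=W+\alpha A-\frac\alpha{1+\sigma}AE.$$
By (2.8),
$$2M\rho=\Big(\frac\alpha{1-\sigma}+\frac\alpha{1+\sigma}\Big)A\rho=\frac{2\alpha}{1-q}A\rho.$$
The matrix $AE=(1-m\alpha)A+\alpha\sum_iA(I-P_i)$ has nonpositive off-diagonal entries. For $x\ne y$ we also have $W_{xy}\ge A_{xy}$, and so $2M_{xy}\ge(1+\alpha)A_{xy}\ge2A_{xy}$. This proves (2.12).

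*Algorithm 2.* Put $\chi_j=\theta_j^*+\alpha\sum_{i>j}\theta_i^*$. We have
$$\sum_ia(y_i,z_i)=\sum_ja(e_j,\chi_j\xi),\qquad\sum_ia(y_i,e_i)=\Big(1-\frac\alpha2\Big)\sum_j\|e_j\|^2+\frac\alpha2\|e\|^2.$$
Since $e_j\in V_j$, it follows that
$$\Psi=\sum_j\Big(t\,a(e_j,P_j\chi_j\xi)-\frac{2-\alpha}2\|e_j\|^2\Big)\le\frac{t^2}{2(2-\alpha)}\sum_j\|P_j\chi_j\xi\|^2.$$
The last sum is of the kind which occurs in the Xu–Zikatanov identity [15]. The first relation of (2.12) holds with
$$M=\frac1{2-\alpha}\sum_j\chi_jAP_j\chi_j.$$
Write $c=\alpha/(1-q)$. By (2.9) and (2.10), $\chi_j\rho=c\,(P_j(\rho_{j-1}+\eta_j)+\rho_j-\eta_j)$. Therefore $P_j\chi_j\rho=c(2-\alpha)P_j\rho_{j-1}$. Changing the order of summation and using (2.6), we obtain
$$M\rho=c\sum_i\theta_i^*A\Big(P_i\rho_{i-1}+\alpha\sum_{j<i}P_j\rho_{j-1}\Big)=c\sum_i\theta_i^*A\big(P_i\rho_{i-1}+\rho-\rho_{i-1}\big)=cA\rho.$$
Finally, let $x\ne y$. Lemma 2.2 gives $(AP_j)_{xy}\ge A_{xy}$. As $0\le\chi_j\le1$,
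$$\sum_j\chi_j(x)\chi_j(y)\le\sum_j\chi_j(x)\le m\alpha+1-\alpha\le(2-\alpha)\max\{1,m\alpha\}.$$
This gives the third relation of (2.12) and completes the proof. $\square$

The constraint entered the proof of b) only through the admissibility of $tz_i$. The same bound therefore holds for two obstacles, $K=\{\psi\le v\le\varphi\}$, if we take $K_i=\theta_iK$ and $R_iu=\theta_iu$ with a partition of unity $\theta_i\ge t\theta_i^*$. It also holds, with $t=t^*$, for the usual additive Schwarz method with $\alpha\le1/m$, whose subproblems only require $u+v\in K$. For (2.1), the first example in a) applies to that method too. Its worst case factor is thus exactly $q$ whenever $q\ge1-\alpha$.

**3. Some applications.**

**3.1. Overlapping subdomains without a coarse mesh.** Let $a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w\,dx$ with any positive bounded scalar coefficient $\kappa$. We use linear elements with zero boundary values on a simplicial mesh without obtuse dihedral angles. Then $A_{xy}\le0$ for $x\ne y$. We assume that $A$ is irreducible, since otherwise the problem falls into independent parts. Color the overlapping subdomains with $m$ colors, and let $\mathcal N_i$ be the set of interior nodes of the subdomains of color $i$. Then Theorem 2.1 applies.

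It is usually not necessary to compute the slowest mode. Let $\nu(x)$ be the number of sets $\mathcal N_i$ containing $x$, and put
$$(R_iu)(x)=u(x)/\nu(x)\quad\text{for }x\in\mathcal N_i,\qquad(R_iu)(x)=0\quad\text{otherwise}.\tag{3.1}$$

**Corollary 3.1** *Assume (A1) and (A2). For both algorithms, the decomposition (3.1) satisfies*
$$q\le Q(R)\le\max\{q,\ 1-\alpha/m\}.$$

*Proof.* Since $\nu\le m$ and $\theta_i^*\le1$, condition (2.4) holds with $t=\min\{1/m,(1-q)/\alpha\}$. $\square$

For example, take $\kappa=1$, shape regular meshes, and subdomains of diameter $O(H)$. By the Friedrichs inequality on the subdomains, the lowest discrete Dirichlet eigenfunction satisfies $\|P_iv\|\le CH\|v\|$. Testing $E$ on it gives $1-q\le C(m)\alpha H^2$. So $Q(R)=q$ for (3.1) once $H$ is small. This cannot be seen from (2.3), because the weights in (3.1) jump across the subdomain boundaries and their constant $C_1$ grows as the mesh is refined.

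For Algorithm 1, condition (2.4) is close to necessary. Take $f=0$ and $u=\rho$. The optimality conditions give $A(\rho+e_i)\ge0$ on $\mathcal N_i$, and hence $p_i:=P_i\rho+e_i\ge0$. With $p=\alpha\sum_ip_i$, we have $w=\sqrt q\,\rho+p$ and
$$\|w\|^2=q\|\rho\|^2+2\sqrt q\;p^TA\rho+\|p\|^2.$$
Thus $Q(R)=q$ forces all $p_i$ to vanish, which implies $R_i\rho\ge P_i\rho$. So if $q\ge1-\alpha$, a partition of unity $\theta_i$ attains the linear factor only if $\theta_i\ge\lambda\theta_i^*$. By Theorem 2.1, it does attain it if $\theta_i\ge(2-\alpha\lambda)\lambda\theta_i^*$.

**3.2. The smallest Lipschitz constant.** By Lions' lemma [7, 15], $C_0=\lambda^{-1/2}$ is the smallest constant such that every $v\in V$ has a splitting $v=\sum_iv_i$, $v_i\in V_i$, with $\sum_i\|v_i\|^2\le C_0^2\|v\|^2$. Condition (2.2) asks in addition that the splitting preserves positivity and is Lipschitz continuous.

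**Theorem 3.1** *Let $A$ be irreducible, symmetric and positive definite, and consider subspaces of the form (A2).*

*a) Every decomposition has $C_1\ge C_0$. Under (A1), the operators $R_iu=\theta_i^*u$ given by (2.7) satisfy (2.2) with $C_1=C_0$, and no other linear operators do so.*

*b) The following statements are equivalent.*

- *(i) The value $C_1=C_0$ can be attained for every covering of $\mathcal N$.*
- *(ii) It can be attained for every covering by two sets.*
- *(iii) $\Sigma A\Sigma$ satisfies (A1) for some diagonal matrix $\Sigma$ with entries $\pm1$.*

*Proof.* If $Tv=\lambda v$, then every splitting of $v$ satisfies
$$\sum_i\|v_i\|^2=\lambda^{-1}\|v\|^2+\sum_i\|v_i-\lambda^{-1}P_iv\|^2.$$
Apply this to $v_i=R_iv^+-R_iv^-$, where $v^\pm=\max\{\pm v,0\}$. We see that $C_1\ge C_0$, and that $C_1=C_0$ implies
$$P_iv=\lambda\,(R_iv^+-R_iv^-)\qquad\text{whenever }Tv=\lambda v.\tag{3.2}$$

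Assume (A1). Lemma 2.2 gives $P_i\rho\le\rho$, that is, $\lambda\theta_i^*\le1$. By (2.8), the matrix $A-\lambda W$ then has nonpositive off-diagonal entries, and it annihilates $\rho$. Lemma 2.1 gives
$$\sum_i\|\theta_i^*v\|^2\le\lambda^{-1}\|v\|^2\qquad\text{for all }v\in V.\tag{3.3}$$
A linear operator with $0\le R_iu\le u$ on $K$ is diagonal, and (3.2) with $v=\rho$ determines it. This proves a).

Replacing $A$ by $\Sigma A\Sigma$ changes neither $\lambda$ nor the validity of (3.3) for a given partition of unity, because diagonal matrices commute. So (iii) implies (i), and (i) clearly implies (ii).

Assume (ii), and put $G=A^{-1}$. Fix a node $x$. Let $\mathcal N_1=\mathcal N\setminus\{x\}$, and let $\mathcal N_2$ be any set containing $x$. Let $g$ be the column of $G$ belonging to $x$, and write $p=P_2g$ and $r=g-p$. We claim that
$$p(z)\,r(z)\ge0\qquad\text{for all }z\in\mathcal N.\tag{3.4}$$
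To prove this, we may scale so that $\|g\|=1$ and assume that $s=\|r\|>0$. As $x\in\mathcal N_2$, we have $p\ne0$ and $s<1$. The space $V_1$ is the $a$-orthogonal complement of $g$. For $v=r+\beta p$ with $\beta=s/(1+s)$, we find $a(v,g)=s$, and so
$$P_1v=(1-s)r-s\beta p,\qquad P_2v=\beta p,\qquad Tv=(1-s)v.$$
The plane spanned by $p$ and $r$ is invariant under $T$. The trace of $T$ on it is 2, so the other eigenvalue there is $1+s$. On the orthogonal complement of the plane we have $P_1=I$ and hence $T\ge I$. Thus $\lambda=1-s$. By (3.2) and $0\le R_iv^\pm\le v^\pm$, the functions $P_1v$ and $P_2v$ nowhere have opposite signs. This means $(1-s)pr\ge s\beta p^2$, and (3.4) follows.

First take $\mathcal N_2=\mathcal N\setminus\{y\}$ with $y\ne x$. Then $r(z)=G_{xy}G_{yz}/G_{yy}$, and (3.4) reads $G_{xz}r(z)\ge r(z)^2$. Hence
$$G_{xy}G_{yz}\ne0\quad\Longrightarrow\quad G_{xy}G_{yz}G_{xz}>0,$$
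and this is trivially true also for $y=x$. Since $G$ is irreducible, it has no zero entries. If we fix $y_0$ and put $\Sigma_{xx}=\operatorname{sign}G_{xy_0}$, then all entries of $\Sigma G\Sigma$ are positive.

Next take $\mathcal N_2=\{x,y\}$. Then $p(y)=-A_{xy}/(A_{xx}A_{yy}-A_{xy}^2)$, and (3.4) gives $p(y)g(y)\ge0$. So $A_{xy}G_{xy}\le0$ for all $x\ne y$, which proves (iii). $\square$

**3.3. The multigrid decomposition in three dimensions.** Coarse meshes violate (A2), and we now see that (2.5) can then fail. Let $\Omega=(0,1)^3$ and $a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$. Take the nested uniform Kuhn triangulations of sizes $h_j=2^{-j}$, $1\le j\le J$, and put $h=h_J$. Each interior nodal basis function $\phi_j^i$ of each level $j$ spans one subspace. For this decomposition $C_2$ is bounded independently of $J$, see [11, 12]. Below, $c$ and $C$ are positive constants independent of $J$, and $\|\cdot\|_0$ is the $L^2$ norm.

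For $j<J$, let $I_jv$ be the level $j$ function whose value at each interior node is the minimum of $v$ over the support of the corresponding basis function. Let $I_Jv=v$. By [11, (3.5)–(3.7)], for $u,v\in K$,
$$0\le I_{j-1}v\le I_jv\le v,\qquad\|I_ju-I_jv-(u-v)\|_0^2\le Ch_j^2\,\frac{h_j}h\,\|u-v\|^2.\tag{3.5}$$
In [11] the iterate is distributed over all the levels. We stop instead at level $L=\lceil J/3\rceil$ and put
$$v_j=0\quad(j<L),\qquad v_L=I_Lv,\qquad v_j=I_jv-I_{j-1}v\quad(j>L).\tag{3.6}$$
Let $R_j^iv$ be the component of $v_j$ along $\phi_j^i$ in the nodal basis of level $j$. By (3.5), this is a decomposition.

**Theorem 3.2** *In this setting, consider Algorithm 2 with $\alpha=1$. The decomposition (3.6) satisfies $C_1^2\le Ch^{-2/3}$ and $Q(R)\le1-ch^{2/3}$. Every decomposition satisfies $Q(R)\ge1-Ch^{2/3}$.*

*Proof.* The inverse inequality, (3.5) and the Friedrichs inequality give
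$$\sum_{j,i}\|R_j^iu-R_j^iv\|^2\le C\sum_{j\ge L}h_j^{-2}\|u_j-v_j\|_0^2\le C\Big(h_L^{-2}+\sum_{j\ge L}\frac{h_j}h\Big)\|u-v\|^2.$$
As $h_L$ is comparable to $h^{1/3}$, the first assertion follows with the help of (2.3).

For the lower bound we may assume that $J$ is large. Let $X$ be the set of interior nodes of level $L$, and take
$$f(v)=\int_\Omega v\,dx-\sum_{x\in X}v(x),\qquad u=0.$$
For any decomposition, the corrections are $c_j^i\phi_j^i$ with $c_j^i\ge0$. Put $N^2=\sum_{j,i}\|c_j^i\phi_j^i\|^2$. Each correction lowers $F$ by at least half of its squared norm. We have $f(\phi_j^i)\le0$ for $j\le L$, and $f(\phi_j^i)\le h_j^3$ for all $j$. Since $\|\phi_j^i\|^2\ge ch_j$ and level $j$ has at most $h_j^{-3}$ interior nodes,
$$\tfrac12N^2\le F(0)-F(w)\le f(w)\le\sum_{j>L}\sum_ic_j^ih_j^3\le Ch_LN.$$
Hence $F(0)-F(w)\le Ch_L^2\le Ch^{2/3}$.

Now let $v\in K$ be the fine mesh function obtained from the level one basis function by changing its values on $X$ to zero. As $X$ has at most $8/h$ points, $\|v\|\le C$ and $f(v)=\int_\Omega v\,dx\ge c$. Minimizing $F$ over the positive multiples of $v$ gives $F(0)-F(u^*)\ge c$. The lower bound follows. $\square$

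The set $X$ has the critical spacing known from perforated domains [5], and the order $h^{2/3}$ is the one found in [9] for monotone MG. Theorem 3.2 shows that the worse order $h$ found there for constraint decomposition is due only to the choice of the operators.

**3.4. Two examples.** Both examples use Algorithm 2 with $m=2$ and $\alpha=1$, and both can be checked by hand.

The first shows that the term $1-1/m$ in Theorem 2.1 cannot be lowered for $m=2$. Let $\mathcal N_1=\{1\}$ and $\mathcal N_2=\mathcal N=\{1,2\}$, so that $q=0$. For $0<b<1$, take
$$F(v)=\tfrac12v_1^2+\tfrac12v_2^2-bv_1v_2+\tfrac b2v_1,\qquad u=(0,1).$$
Here $u^*=0$, and every decomposition has $R_1u=0$ and $R_2u=u$. The first step raises $v_1$ to $b/2$, and the second step is not allowed to lower it. So $w=(b/2,b^2/2)$ and $F(w)/F(u)=b^2(3-b^2)/4$. This tends to $1/2$ as $b\to1$.

The second shows that a smooth partition of unity can be far from optimal when the coefficient jumps. Let $n\ge3$, $\mathcal N_1=\{0,\dots,n-1\}$, $\mathcal N_2=\{1,\dots,n\}$, and
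$$\|v\|^2=v_0^2+(v_1-v_0)^2+\gamma\sum_{k=1}^{n-2}(v_{k+1}-v_k)^2+(v_n-v_{n-1})^2+v_n^2.$$
This is a one-dimensional problem with a stiff inclusion in the overlap. The operators $I-P_1$ and $I-P_2$ project onto the last and the first column of $G=A^{-1}$. Hence
$$\sqrt q=G_{0n}/G_{nn}=\big(3+(n-2)/\gamma\big)^{-1}<1/3.$$
By Corollary 3.1, the decomposition (3.1) has $Q(R)\le1/2$ for all $n$ and $\gamma$.

Now use the linear partition of unity $\theta_2(k)=k/n$, $\theta_1=1-\theta_2$. Take $f=0$ and $u=(\frac12,1,\dots,1,\frac12)$, so that $\|u\|=1$. The energy does not increase during the sweep, and so $\|e_i\|\le2$. For fixed $n$, the oscillation of $e_i$ over the nodes $1,\dots,n-1$ is therefore $O(\gamma^{-1/2})$. The constraints give $e_1(n-1)\ge-1/n$ and $e_2(1)\ge-1/n$. Thus $w\ge1-2/n-O(\gamma^{-1/2})$ on these nodes. Since $\|w\|^2\ge\frac12(w_1^2+w_{n-1}^2)$, we obtain
$$\liminf_{\gamma\to\infty}Q(R)\ge(1-2/n)^2,$$
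which is arbitrarily close to one for large $n$.

**REFERENCES**

[1] L. Badea, X.-C. Tai, and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.*, 41:1052–1073, 2003.

[2] L. Badea and J. Wang. An additive Schwarz method for variational inequalities. *Math. Comp.*, 69:1341–1354, 2000.

[3] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld. Algebraic theory of multiplicative Schwarz methods. *Numer. Math.*, 89:605–639, 2001.

[4] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[5] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, 1997.

[6] A. Frommer and D. B. Szyld. Weighted max norms, splittings, and overlapping additive Schwarz iterations. *Numer. Math.*, 83:259–278, 1999.

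[7] P.-L. Lions. On the Schwarz alternating method I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*, pages 1–42. SIAM, 1988.

[8] J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.*, 58:1495–1530, 2020.

[9] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.

[10] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

[11] X.-C. Tai. Some new domain decomposition and multigrid methods for variational inequalities. In I. Herrera, D. E. Keyes, O. B. Widlund, and R. Yates, editors, *Fourteenth International Conference on Domain Decomposition Methods*, pages 323–330. DDM.org, 2003.

[12] X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 71:105–124, 2002.

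[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.*, 178:455–476, 2018.

[14] J. Van lent, R. Scheichl, and I. G. Graham. Energy-minimizing coarse spaces for two-level Schwarz methods for multiscale PDEs. *Numer. Linear Algebra Appl.*, 16:775–799, 2009.

[15] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 15:573–597, 2002.

[16] J. Xu and L. Zikatanov. On an energy minimizing basis for algebraic multigrid methods. *Comput. Vis. Sci.*, 7:121–127, 2004.

[17] J. Zeng and S. Zhou. On monotone and geometric convergence of Schwarz methods for two-sided obstacle problems. *SIAM J. Numer. Anal.*, 35:600–616, 1998.
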